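\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ea}{\varepsilon_a}
\newcommand{\er}{\varepsilon_r}
\newcommand{\ps}{p^\star}
\newcommand{\ph}{\widehat{\boldsymbol p}}
\newcommand{\pt}{\widetilde{\boldsymbol p}}
\newcommand{\pl}{\underline{\boldsymbol p}}
\newcommand{\pu}{\overline{\boldsymbol p}}
\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Optimal Designs for Truncated Inverse Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated inverse sampling stops at the $\gamma$-th success or at the $n$-th trial, whichever comes first. Chen gave values of $n$ and $\gamma$ that suffice for estimating a probability within an absolute margin $\ea$ or a relative margin $\er$. We determine which pairs $(n,\gamma)$ suffice, over all estimators, up to a factor $1+O(\er)$. The result is uniform in $\ea<\er/2$ and in confidence levels of at least $80\%$. The optimal pairs improve on the normal approximation by a relative amount of order $\er^{2/3}$. They form a trade-off curve given by the lowest eigenvalue of a Schr\"odinger operator, and they are attained through explicit non-asymptotic formulas. For fixed margins and confidence tending to one, we determine the optimal pair up to an additive constant. The guarantees carry over to finite populations and bounded variables.
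\end{abstract}

\section{Introduction}

Many problems in science and engineering call for an estimate of a probability, or of a bounded mean, with accuracy certified in advance. Inverse sampling, which goes back to Haldane \cite{Haldane}, draws observations until their sum reaches a threshold $\gamma$. Its relative error has been studied by Dagum et al.\ \cite{Dagum}, Mendo and Hernando \cite{MH} and Huber \cite{Huber}. Since resources are finite, one also imposes a maximum sample size $n$.

Chen \cite{Chen} developed the theory of this truncated scheme. Let $0<\ea<\er<1$ and $\ps=\ea/\er$, with $\ps+\ea\le\frac12$. His main result \cite[Theorem 3]{Chen} says that, with probability greater than $1-\delta$, the relative frequency has absolute error below $\ea$ or relative error below $\er$ if
\begin{equation}\label{chen}
n>n_{\rm C}:=\frac{\ln(2/\delta)}{K(\ps+\ea,\ps)},\qquad \gamma>(\ps+\ea)\,n_{\rm C},
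\end{equation}
where $K(y,p)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}$. The journal version and the sequel \cite{Chen19} relax the conditions on the margins and keep these formulas. As far as we know, they are still the best explicit ones for this scheme.

Condition \eqref{chen} is only sufficient, and it concerns one estimator. Here we ask which pairs $(n,\gamma)$ permit the required accuracy by any method. A natural guess is the pair $(n_0,\gamma_0)$ suggested by the normal approximation at $p=\ps$, which for small $\er$ and $\delta=0.05$ is about $52\%$ of \eqref{chen}. We prove that one can go below this pair in both coordinates, by a relative amount of order $\er^{2/3}$. We find the exact coefficients and prove a matching converse. At this order the smallest $n$ and the smallest $\gamma$ cannot be had together, and we obtain the whole trade-off between them.

Several earlier ideas enter the proofs. Zeytinoglu and Mintz \cite{ZM} solved the fixed-width problem for a bounded normal mean using parameter values spaced one interval width apart. The Push algorithm of Asparouhov and Lorden \cite{Asp}, extended in \cite{Push}, computes shortest fixed-width intervals recursively, with unequal tail probabilities. Eigenvalue problems entered second-order minimax theory with Levit \cite{Levit80,Levit85} and Bickel \cite{Bickel}. Our binomial tail estimates are those of Alfers and Dinges \cite{AD}, in the form proved by Zubkov and Serov \cite{ZS}. Our subject is the hard limits $n$ and $\gamma$; multistage methods such as \cite{ChenM,Huber22} address the different goal of a small average sample number.

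Section 2 reduces the design problem to tests between pairs of parameter values. Section 3 contains the main result, Theorem~\ref{main}, and its companions. Sections 4 and 5 treat finite populations and bounded variables, and Section 6 concludes. The proofs are in the appendices.

We write $\Phi$ for the standard normal distribution function, $x_+=\max\{x,0\}$ and $v(p)=p(1-p)$. Probability under the Bernoulli parameter $p$ is $\Pr_p$. We assume throughout that
\[
0<\ea<\er<1,\qquad \ps=\ea/\er<\tfrac12,\qquad 0<\delta\le\tfrac15,
\]
and we put $z=\Phi^{-1}(1-\delta/2)$, so that $z^2>\frac32$.

\section{General Theory}

Let $X_1,X_2,\dots$ be i.i.d.\ Bernoulli variables with mean $p$, and let $S_m=X_1+\dots+X_m$. A \emph{design} is a pair $(n,\gamma)$ of positive integers. It stops at $\bn=\min\{m:S_m=\gamma\text{ or }m=n\}$. Put $\bk=S_{\bn}$, $\ph=\bk/\bn$ and
\[
\tau(p)=\max\{\ea,\er p\}.
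\]
We call the design \emph{feasible} if some estimator $\pt$ based on $X_1,\dots,X_{\bn}$, possibly randomized, satisfies
\begin{equation}\label{goal}
\Pr\nolimits_p\{|\pt-p|<\tau(p)\}>1-\delta\qquad\text{for all }p\in[0,1].
\end{equation}
This is Chen's criterion. The definition covers every sequential procedure that uses at most $n$ trials and never continues after the $\gamma$-th success. Increasing $n$ or $\gamma$ preserves feasibility.

Considering the cases $ny\le\gamma$ and $ny>\gamma$, as in \cite[Theorem 1]{Chen}, gives for $0<y\le1$
\begin{equation}\label{cut}
\{\ph\ge y\}=\{S_m\ge k\},\qquad m=\lfloor\min\{n,\gamma/y\}\rfloor,\quad k=\lceil my\rceil .
\end{equation}
Hence $H(p,y)=\Pr_p\{\ph\ge y\}$ is non-decreasing in $p$, $G(p,y)=\Pr_p\{\ph\le y\}$ is non-increasing in $p$, and both are continuous in $p$.

An \emph{allocation} is a pair of real functions $r,l$ on $[0,1]$ with $\Phi(-r(p))+\Phi(-l(p))=\delta$. It divides the risk between overestimation and underestimation. Necessarily $r,l>0.8$. For a continuous allocation, define limits of Clopper--Pearson type,
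\[
\pl=\min\{p:H(p,\ph)\ge\Phi(-r(p))\},\qquad \pu=\max\{p:G(p,\ph)\ge\Phi(-l(p))\},
\]
and the non-randomized estimator
\begin{equation}\label{est}
\pt=\tfrac12\left[\pl+\tau(\pl)+\pu-\tau(\pu)\right].
\end{equation}
The functions $p\pm\tau(p)$ are continuous and strictly increasing. We call $p<q$ \emph{adjacent} if $p+\tau(p)=q-\tau(q)$.

\begin{theorem}\label{general}
{\rm(i)} Let $(r,l)$ be a continuous allocation with $r$ non-decreasing. Suppose that for each adjacent pair $0\le p<q\le1$ there is a $y$ with
\begin{equation}\label{sep}
\Pr\nolimits_p\{\ph\ge y\}<\Phi(-r(p))\quad\text{and}\quad\Pr\nolimits_q\{\ph<y\}<\Phi(-l(q)).
\end{equation}
Then the estimator \eqref{est} satisfies \eqref{goal}.

{\rm(ii)} For every feasible design there is an allocation with the following property. If $0<p<q<1$ and $p+\tau(p)\le q-\tau(q)$, then for every $y$,
\[
\Pr\nolimits_p\{\ph\ge y\}\le\Phi(-r(p))\quad\text{or}\quad\Pr\nolimits_q\{\ph<y\}\le\Phi(-l(q)).
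\]
\end{theorem}

\section{Estimation of Binomial Parameters}

Define
\[
n_0=\frac{z^2\ps(1-\ps)}{\ea^2},\qquad \gamma_0=\ps n_0=\frac{z^2(1-\ps)}{\er^2},\qquad
\theta=\Big(\frac{2\er}{z}\Big)^{2/3},\qquad b=\frac{\ps}{1-\ps}\in(0,1).
\]
For real $d$, let
\[
V_d(x)=|x|+bx-(x-d)_+,\qquad
E(d)=\min_{\|\psi\|_2=1}\int_{\mathbb R}\left(\psi'^2+V_d\,\psi^2\right)dx .
\]
Thus $E(d)$ is the lowest eigenvalue of $-\psi''+V_d\psi=E\psi$. It depends only on $b$ and $d$. The potential has at most three linear pieces, and on each of them the equation is solved by Airy functions. Our main result is the following.

\begin{theorem}\label{main}
{\rm(i)} Let $\er\le\frac14$ and let $d$ be any real number. The design $(n,\gamma)$ is feasible, with a non-randomized estimator, whenever
\[
n\ge n_0\,e^{-\theta E(d)+2\er}+\frac2{\ea},\qquad
\gamma\ge\gamma_0\,e^{-\theta(E(d)-d)+3\er}+\frac2{\er}+2 .
\]
{\rm(ii)} For an arbitrary design put
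\[
F(n,\gamma)=\ln\frac n{n_0}+\theta\,E\Big(\frac1\theta\ln\frac{\gamma}{n\ps}\Big).
\]
There is an absolute constant $C$ such that, for $\er\le1/C$, the design is feasible if $F(n,\gamma)\ge C\er$ and is not feasible if $F(n,\gamma)\le-C\er$.
\end{theorem}

The estimator in part (i) is \eqref{est} with the following allocation. Let $\psi>0$ be the normalized eigenfunction for $E(d)$, and let $u=-\psi'/\psi$. Let $h(\beta)$ be the root of $\Phi(-h-\beta)+\Phi(-h+\beta)=\delta$. Put $\xi(p)=p/\ps-1$ for $p\le\ps$ and $\xi(p)=\ln(p/\ps)$ for $p\ge\ps$. Then take
\begin{equation}\label{alloc}
\beta(p)=\sqrt\theta\,u\big(\xi(p)/\theta\big),\qquad r=h(\beta)+\beta,\qquad l=h(\beta)-\beta .
\end{equation}
Informally, estimation is hardest at $\ps$, and the difficulty falls off linearly on either side. The allocation uses this slack to pull the estimate toward a neighborhood of $\ps$. The corner at $\ps$ is the source of the exponent $2/3$.

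To describe the extreme designs, let $\kappa(a_1,a_2)$ be the smallest positive root of
\begin{equation}\label{airy}
a_1^{1/3}\,\frac{\Ai'}{\Ai}\big(-\kappa a_1^{-2/3}\big)+a_2^{1/3}\,\frac{\Ai'}{\Ai}\big(-\kappa a_2^{-2/3}\big)=0 .
\end{equation}
In particular $\kappa(a,a)=a^{2/3}\kappa(1,1)$, where $-\kappa(1,1)=-1.01879\ldots$ is the first zero of $\Ai'$. Put $\kappa_{\rm B}=\kappa(1-b,1+b)$ and $\kappa_{\rm I}=\kappa(2-b,b)$.

\begin{theorem}\label{region}
{\rm(i)} The least $n$ and the least $\gamma$ that occur in feasible designs satisfy
\[
n_{\min}=n_0\left[1-\kappa_{\rm B}\theta+O(\er)\right],\qquad
\gamma_{\min}=\gamma_0\left[1-\kappa_{\rm I}\theta+O(\er)\right]
\]
as $\er\to0$, uniformly in $\ps$ and $\delta$.

{\rm(ii)} Fix $\ps$, $\delta$ and real numbers $\sigma_1,\sigma_2$. Let $n=n_0[1-\sigma_1\theta+o(\theta)]$ and $\gamma=\gamma_0[1-\sigma_2\theta+o(\theta)]$ as $\er\to0$. The design is eventually feasible if $\sigma_1<E(\sigma_1-\sigma_2)$, and eventually infeasible if $\sigma_1>E(\sigma_1-\sigma_2)$. The point $(\sigma_1,\sigma_2)=(\kappa_{\rm B},\kappa_{\rm I})$ is of the second kind.
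\end{theorem}

The number $n_{\min}$ is also the smallest maximum sample size of any sequential procedure satisfying \eqref{goal}. For rare events, $\kappa_{\rm B}\to1.01879\ldots$ as $\ps\to0$.

The choice $d=0$ lowers both coordinates, with the common coefficient $E(0)=\kappa(1-b,b)>0$. For example, take $\ea=0.001$, $\er=0.003$ and $\delta=0.05$, so that $b=\frac12$. Here $n_{\rm C}\approx1.64\times10^6$ and $(n_0,\gamma_0)\approx(853700,\,284600)$, and Theorem~\ref{main} certifies $(849300,\,284000)$.

We have not optimized the terms $2\er$ and $3\er$ in Theorem~\ref{main}, and they outweigh the eigenvalue term unless $\er$ is small. For larger margins one can use the constant allocation, which already improves \eqref{chen}.

\begin{theorem}\label{plain}
Put $n_1=n_0+2/\ea$. Every design with $n\ge n_1$ and $\gamma\ge(\ps+\ea)n_1$ is feasible. If $\ps+\ea\le\frac12$, then $n_1<n_{\rm C}$.
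\end{theorem}

We turn to the limit in which the margins stay fixed and $\delta\to0$. For adjacent $0<p<q<1$, let $y\in(p,q)$ solve $K(y,p)=K(y,q)$. The common value $D$ is the Chernoff information \cite{Chernoff} of the pair. Let $c_{\rm B}=\inf D$ and $c_{\rm I}=\inf D/y$, the infima being over all such pairs. In this limit the trade-off disappears, up to an additive constant.

\begin{theorem}\label{fixed}
Fix margins with $\ea+\er<1$. Then $c_{\rm B},c_{\rm I}>0$, and there is a constant $c$, depending only on the margins, such that for all sufficiently small $\delta$ a design is
\begin{align*}
\text{feasible if}\quad & n\ge\frac{z^2}{2c_{\rm B}}+c\quad\text{and}\quad\gamma\ge\frac{z^2}{2c_{\rm I}}+c,\\
\text{infeasible if}\quad & n\le\frac{z^2}{2c_{\rm B}}-c\quad\text{or}\quad\gamma\le\frac{z^2}{2c_{\rm I}}-c .
\end{align*}
\end{theorem}

\section{Estimation of Finite Population Proportion}

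Suppose that $M$ out of a known number $N$ of units carry an attribute, and let $p=M/N$. Units are drawn without replacement until $\gamma$ carriers have been found, $n$ units have been drawn, or none remain. Chen \cite[Theorem 7]{Chen} showed that \eqref{chen} suffices here as well. A standard simulation argument transfers our smaller designs.

\begin{theorem}\label{finite}
If $(n,\gamma)$ is feasible, then this scheme admits a randomized estimator $\pt$ with $\Pr\{|\pt-p|<\tau(p)\}>1-\delta$ for every $M$.
\end{theorem}

We claim no converse for a given $N$, since a small population can simply be enumerated.

\section{Estimation of Bounded-Variable Means}

Now let the $X_i$ be i.i.d.\ in $[0,1]$ with mean $\mu$. As in \cite{Huber}, put $Y_i=\mathbf 1\{U_i\le X_i\}$, where the $U_i$ are independent uniform variables on $[0,1]$. The $Y_i$ are Bernoulli with mean $\mu$, so Section 3 applies unchanged if sampling is stopped according to their sum. The rule of \cite[Theorem 13]{Chen}, which monitors the sum of the $X_i$, can also be kept.

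\begin{theorem}\label{bounded}
Let $(n,\gamma)$ be feasible, let $0<\eta<1$, and let
\[
\gamma'\ge\gamma+\sqrt{2\gamma\ln(1/\eta)}+2\ln(1/\eta).
\]
Sample until the sum of the $X_i$ is at least $\gamma'$ or $n$ observations have been made. Then there is a randomized estimator $\widetilde{\boldsymbol\mu}$ with $\Pr\{|\widetilde{\boldsymbol\mu}-\mu|<\tau(\mu)\}>1-\delta-\eta$ for every distribution on $[0,1]$.
\end{theorem}

In the setting of Theorem~\ref{region}(ii), apply this with $(1-\er)\delta$ in place of $\delta$ and with $\eta=\er\delta$. Then $z$ changes by $O(\er)$, and the threshold changes by a relative amount $O(\er\sqrt{\ln(1/\er)})$. Both are $o(\theta)$. Bernoulli laws supply the converse. Thus Theorem~\ref{region}(ii) holds for bounded variables under Chen's stopping rule, with the same curve.

\section{Conclusion}

At confidence levels of $80\%$ and above, we have replaced the sufficient condition \eqref{chen} by a condition that is necessary and sufficient up to a factor $1+O(\er)$. It identifies the first two terms of the optimal sample size and threshold, together with the trade-off between them. For fixed margins and vanishing risk, both quantities have been found up to an additive constant.

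\appendix

\section{Proof of Theorem \ref{general}}

(i) We first show that, for every outcome,
\begin{equation}\label{overlap}
\pu-\tau(\pu)<\pl+\tau(\pl).
\end{equation}
If not, $p=\pl$ is adjacent to some $q\le\pu$. Take $y$ from \eqref{sep}. If the observed value satisfies $\ph\ge y$, then $H(p,\ph)<\Phi(-r(p))$, contrary to the definition of $\pl$. If $\ph<y$, then, since $l$ is non-increasing,
\[
G(\pu,\ph)\le G(q,\ph)<\Phi(-l(q))\le\Phi(-l(\pu)),
\]
contrary to the definition of $\pu$.

Now let $p$ be the true parameter. By \eqref{overlap}, the event $\pl\le p\le\pu$ implies $p-\tau(p)<\pt<p+\tau(p)$. The event $p<\pl$ implies $H(p,\ph)<\Phi(-r(p))$. As $\ph$ takes finitely many values, this has probability strictly less than $\Phi(-r(p))$. In the same way $\Pr_p\{p>\pu\}<\Phi(-l(p))$, and \eqref{goal} follows.

(ii) By \eqref{goal} we can choose an allocation with
\[
\Pr\nolimits_p\{\pt\ge p+\tau(p)\}\le\Phi(-r(p)),\qquad \Pr\nolimits_p\{\pt\le p-\tau(p)\}\le\Phi(-l(p)).
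\]
The test of $p$ against $q$ that rejects when $\pt\ge p+\tau(p)$ then has error probabilities at most $\Phi(-r(p))$ and $\Phi(-l(q))$. As $\ph$ runs upward through its values, $\bk$ does not decrease and $\bn-\bk$ decreases. So the likelihood ratio $(q/p)^{\bk}[(1-q)/(1-p)]^{\bn-\bk}$ is an increasing function of $\ph$. By the Neyman--Pearson lemma, no test has both error probabilities strictly smaller than those of the test $\{\ph\ge y\}$. \qed

\section{Proof of Theorem \ref{main}}

We begin with five lemmas. In this appendix all constants implied by $O(\cdot)$ are absolute.

\begin{lemma}[Zubkov and Serov \cite{ZS}]\label{zs}
Let $0<p<1$, let $m\ge1$ and $0\le k\le m$ be integers, and put $\rho=\operatorname{sgn}(k-mp)\sqrt{2mK(k/m,p)}$. Then
\[
\Pr\nolimits_p\{S_m<k\}\le\Phi(\rho)\le\Pr\nolimits_p\{S_m\le k\}.
\]
\end{lemma}

For $0<k<m$ this is the theorem of \cite{ZS}. For $k=0$ and $k=m$ it follows from $\Phi(-x)\le e^{-x^2/2}$, $x\ge0$. By Taylor's formula,
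\begin{equation}\label{taylor}
\rho=\frac{k-mp}{\sqrt{m\,v(t)}}\qquad\text{for some $t$ between $p$ and $k/m$.}
\end{equation}

\begin{lemma}\label{pair}
Let $0\le p<q\le1$ be adjacent, and write $r=r(p)$ and $l=l(q)$. Put
\[
v_{\max}=\max_{[p,q]}v,\qquad Q=\frac{(r+l)^2v_{\max}}{(q-p)^2},\qquad y_0=\frac{lp+rq}{r+l}.
\]
If $n\ge Q+2/\ea$ and $\gamma\ge y_0Q+2/\er+2$, then \eqref{sep} holds for some $y$.
\end{lemma}

\begin{proof}
Let $w=l/(r+l)$ and $m_0=Q+4/(q-p)$. Adjacency gives
\begin{equation}\label{gap}
q-p=\tau(p)+\tau(q)\ge\max\{2\ea,\ \er(p+q)\}.
\end{equation}
Hence $n\ge m_0$, and
\[
y_0m_0+2w=y_0Q+\frac{2(p+q)}{q-p}+2-2w\le\gamma .
\]
Define $A(m)=mp+1+r\sqrt{mv_{\max}}$ and $B(m)=mq-l\sqrt{mv_{\max}}$. If $m\ge m_0$, then $m(q-p)>2$ and
\[
(m(q-p)-2)^2>m(q-p)^2Q=m(r+l)^2v_{\max},
\]
so $B(m)>A(m)+1$. The same inequality holds whenever $B(m)>\gamma$. Indeed, if it fails, then $m<m_0$ and
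\[
B(m)\le(1-w)B(m)+w(A(m)+1)=my_0+2w\le\gamma .
\]

If $B(n)\le\gamma$, take $m=n$ and an integer $k$ with $A(n)<k<B(n)$. Otherwise take $k=\gamma$ and the least positive integer $m$ with $B(m)>\gamma$. Then $m\le n$ and $B(m)\le B(m-1)+1\le\gamma+1$, so again $A(m)<k<B(m)$.

In both cases $y=k/m$ gives $\{\ph\ge y\}=\{S_m\ge k\}$, and $p<(k-1)/m<k/m<q$. Lemma~\ref{zs} and \eqref{taylor} yield
\[
\Pr\nolimits_p\{S_m\ge k\}\le\Phi\Big(-\frac{k-1-mp}{\sqrt{mv_{\max}}}\Big)<\Phi(-r),\qquad
\Pr\nolimits_q\{S_m<k\}\le\Phi\Big(-\frac{mq-k}{\sqrt{mv_{\max}}}\Big)<\Phi(-l).
\]
If $p=0$ or $q=1$, the corresponding probability is zero.
\end{proof}

\begin{lemma}\label{hlem}
We have $|h'|<1$ and $h(\beta)\le z(1+\beta^2/2)$. Moreover, $\Phi(-r)+\Phi(-l)=\delta$ implies
\begin{equation}\label{two}
e^{-z(r-z)}+e^{-z(l-z)}\le2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $h$ is even and positive, and $h(0)=z$. Implicit differentiation gives $h'=\tanh(\beta h)$. Let $\beta\ge0$ and $g(\beta)=z(1+\beta^2/2)$. Then $g'=z\beta\ge\tanh(\beta g)$. This is clear if $z\beta\ge1$. Otherwise it follows from
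\[
\operatorname{artanh}(z\beta)\ge z\beta+z^3\beta^3/3\ge\beta g,
\]
where we used $z^2\ge\frac32$. The comparison theorem for differential equations gives $h\le g$.

Also $h\ge z$, so $h'\ge\tanh(z\beta)$ for $\beta\ge0$. Therefore $z(h-z)\ge\ln\cosh(z\beta)$ for all $\beta$. With $\beta=(r-l)/2$, the left side of \eqref{two} equals $2e^{-z(h(\beta)-z)}\cosh(z\beta)\le2$.
\end{proof}

From here on we write $V=V_d$ and $E=E(d)$. The slopes of $V$ lie in $[b-2,0)$ for $x<0$ and in $(0,b+1]$ for $x>0$. So $V$ is $2$-Lipschitz, tends to infinity at both ends, and has its minimum $V(0)=\min\{0,d\}$ at the origin. Consequently the lowest eigenvalue exists and has a positive $C^2$ eigenfunction $\psi$. By the variational formula, $E(d)$ is $1$-Lipschitz in $d$.

\begin{lemma}\label{ground}
We have $V(0)\le E\le V(0)+2$. The function $u=-\psi'/\psi$ satisfies
\[
u'=u^2-V+E>0,\qquad b-2\le(u^2)'\le b+1 .
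\]
\end{lemma}

\begin{proof}
The bounds on $E$ follow from $V(0)\le V(x)\le V(0)+2|x|$ and the trial function $e^{-|x|}$. The formula for $u'$ restates the eigenvalue equation.

The function $u'\psi^2=\psi'^2-(V-E)\psi^2$ has derivative $-V'\psi^2$ almost everywhere. It vanishes at $\pm\infty$, because each tail of $\psi$ is a shifted and rescaled copy of the decaying tail of $\Ai$. Hence
\[
u'(x)\psi(x)^2=\int_x^\infty V'\psi^2=-\int_{-\infty}^xV'\psi^2 .
\]
The first expression is positive for $x\ge0$ and the second for $x\le0$. Thus $u'>0$.

If $u(x)>0$, then $\psi(t)^2\le\psi(x)^2e^{-2u(x)(t-x)}$ for $t\ge x$, and the first expression gives $0<2u(x)u'(x)\le b+1$. If $u(x)<0$, the second gives $0<-2u(x)u'(x)\le2-b$ in the same way.
\end{proof}

\begin{lemma}\label{coord}
Put $\lambda=\er-\ln(1-\er)$. If $p<q$ are adjacent, then $2\er\le\xi(q)-\xi(p)\le\lambda$. For $0\le t\le1$,
\[
t\le\ps e^{\xi(t)},\qquad v(t)\le v(\ps)\,e^{(1-b)\xi(t)} .
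\]
\end{lemma}

\begin{proof}
Note that $\xi'=\er/\tau$. By convexity of $\tau$ and \eqref{gap}, $\int_p^q\tau\le(q-p)^2/2$. The Cauchy--Schwarz inequality then gives $\int_p^q1/\tau\ge2$.

Let $a=p+\tau(p)=q-\tau(q)$. Since $\tau$ is non-decreasing, $\xi(a)-\xi(p)\le\er$. Since $\tau(t)\ge\tau(q)-\er(q-t)$ for $t\le q$, we have $\xi(q)-\xi(a)\le-\ln(1-\er)$.

Finally, for $t>0$ put $\zeta=\ln(t/\ps)$. Then $\zeta\le\xi(t)$ and
\[
v(t)/v(\ps)=e^\zeta\,[1-b(e^\zeta-1)]\le e^\zeta(1-b\zeta)\le e^{(1-b)\zeta}.\qedhere
\]
\end{proof}

\paragraph{Sufficiency.}
By Lemmas~\ref{hlem} and~\ref{ground}, the allocation \eqref{alloc} is continuous and $r$ is increasing. By Theorem~\ref{general}(i), it is enough to verify the hypotheses of Lemma~\ref{pair} for each adjacent pair $p<q$.

Put $s_1=\xi(p)$, $s_2=\xi(q)$ and $u_i=u(s_i/\theta)$. Let $\av{\cdot}$ denote the average over $s\in[s_1,s_2]$, where $u$, $u'$ and $V$ are evaluated at $x=s/\theta$. Since $u'>0$ and $s_2-s_1\ge2\er=z\theta^{3/2}$,
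\[
\beta(q)-\beta(p)=\theta^{-1/2}(s_2-s_1)\av{u'}\ge z\theta\av{u'}=z\theta\left(\av{u^2}-\av V+E\right).
\]
The interval of $x$ has length $\Delta\le\lambda/\theta$. Let $x_0$ be its midpoint. The values of $(u^2)'$ lie in an interval of length $3$, so integration by parts gives
\[
\frac{u_1^2+u_2^2}2-\av{u^2}=\frac1\Delta\int(x-x_0)(u^2)'\,dx\le\frac{3\Delta}8 .
\]
These two estimates and Lemma~\ref{hlem} give
\begin{align*}
r(p)+l(q)&\le2z+z\theta\,\frac{u_1^2+u_2^2}{2}-[\beta(q)-\beta(p)]\\
&\le 2z+z\left(\theta\av V-\theta E+\tfrac38\lambda\right)
\le2z\exp\left\{\tfrac12\left(\theta\av V-\theta E+\tfrac38\lambda\right)\right\}.
\end{align*}
Next, the inverse of $\xi$ has derivative $\ps e^{s_+}$. By Jensen's inequality,
\[
q-p=\ps\int_{s_1}^{s_2}e^{s_+}\,ds\ge2\ea e^{\av{s_+}}.
\]
Lemma~\ref{coord} gives $v_{\max}\le v(\ps)e^{(1-b)s_2}$ and $s_2-\av s\le\lambda/2$. Using the identity
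\begin{equation}\label{ident}
\theta V(s/\theta)=2s_+-(1-b)s-(s-\theta d)_+,
\end{equation}
we obtain
\[
Q\le n_0\exp\left\{-\theta E+\tfrac78\lambda-\av{(s-\theta d)_+}\right\}.
\]
The last average is at least $\max\{0,\av s-\theta d\}$, and $y_0\le q\le\ps e^{s_2}$. Therefore
\[
Q\le n_0e^{-\theta E+7\lambda/8},\qquad y_0Q\le\gamma_0e^{-\theta(E-d)+11\lambda/8}.
\]
For $\er\le\frac14$ we have $\lambda\le2.16\,\er$, so $7\lambda/8\le2\er$ and $11\lambda/8\le3\er$. This proves (i).

For (ii), take $d=\theta^{-1}\ln(\gamma/(n\ps))$ and write $F=F(n,\gamma)$. Then
\begin{equation}\label{size}
n=n_0e^{F-\theta E},\qquad\gamma=\gamma_0e^{F-\theta(E-d)},\qquad \max\{E,E-d\}\le2 .
\end{equation}
Since $\theta=O(\er^{2/3})$, $2/\ea=O(\er n_0)$ and $2/\er+2=O(\er\gamma_0)$, part (i) shows that $F\ge C\er$ implies feasibility for a suitable $C$.

\paragraph{Necessity.}
We assume that $\er$ is below a sufficiently small absolute constant. It is enough to prove that
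\begin{equation}\label{claim}
\text{a feasible design with }-\sqrt{\er}\le F\le0\text{ satisfies }F\ge-O(\er).
\end{equation}
Indeed, suppose that a feasible design had $F<-\sqrt{\er}$. Multiply $n$ and $\gamma$ by the common factor that makes $F=-\sqrt{\er}/2$, and round up. By \eqref{size} both numbers are at least a constant times $\er^{-2}$, so rounding changes $F$ by $O(\er^2)$. The new design is feasible and contradicts \eqref{claim}.

Fix a design as in \eqref{claim}, and an allocation given by Theorem~\ref{general}(ii). Put
\[
W(s)=\theta\,[V(s/\theta)-E].
\]
This function is $2$-Lipschitz, decreases for $s<0$ and increases for $s>0$. By Lemma~\ref{ground}, $-2\theta\le W(0)\le0$.

\begin{lemma}\label{local}
Let $|s|\le\sqrt{\er}$, $p=\xi^{-1}(s)$ and $q=\xi^{-1}(s+\lambda)$. Then, with an absolute constant $C_1$,
\[
T(s):=z\,[r(p)+l(q)-2z]\le z^2\,[F+W(s)+C_1\er].
\]
\end{lemma}

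\begin{proof}
We have $0<p<q<1$, and Lemma~\ref{coord} gives $p+\tau(p)\le q-\tau(q)$. Write $r=r(p)$ and $l=l(q)$. Let $y=(lp+rq)/(r+l)$, and take $m,k$ from \eqref{cut}. By \eqref{size}, $1/m=O(\er^2\ps)$. Every $t\in[p-1/m,\,q+1/m]$ therefore satisfies $\ln(t/\ps)=s+O(\er)$. Let $v_{\min}$ be the minimum of $v$ on this interval. Since $s^2\le\er$ and $\lambda=2\er(1+O(\er))$,
\begin{equation}\label{expand}
v_{\min}=v(\ps)e^{(1-b)s+O(\er)},\qquad q-p=2\ea e^{s_++O(\er)},\qquad m\le ne^{-(s-\theta d)_++O(\er)} .
\end{equation}
As $0\le k-my<1$, Lemma~\ref{zs} and \eqref{taylor} give
\[
\Pr\nolimits_p\{\ph\ge y\}\ge\Phi\Big(-\frac{m(y-p)+1}{\sqrt{mv_{\min}}}\Big),\qquad
\Pr\nolimits_q\{\ph<y\}\ge\Phi\Big(-\frac{m(q-y)+1}{\sqrt{mv_{\min}}}\Big).
\]
By Theorem~\ref{general}(ii), either $r$ is at most the first fraction or $l$ is at most the second. Now
\[
\frac{y-p}{r}=\frac{q-y}{l}=\frac{q-p}{r+l},\qquad r,l>0.8,\qquad \frac1{\sqrt{mv_{\min}}}=O(\er).
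\]
So in either case $r+l\le(1+O(\er))(q-p)\sqrt{m/v_{\min}}$. By \eqref{expand} and \eqref{ident},
\[
r+l\le2z\exp\left\{\tfrac12[F+W(s)+O(\er)]\right\}.
\]
The exponent is $O(\sqrt{\er})$, and the lemma follows from $e^x=1+x+O(x^2)$.
\end{proof}

The next lemma is an instance of the standard IMS localization argument. Norms are those of $L^2(\mathbb R)$, and $\mathcal E(\phi)=\int(\theta^3\phi'^2+W\phi^2)\,ds$.

\begin{lemma}\label{trial}
There is a Lipschitz function $\phi\ge0$, supported in $[-\sqrt{\er},\sqrt{\er}]$, such that
\[
\|\phi\|=1,\qquad \mathcal E(\phi)\le4\pi^2\er/z^2,\qquad \|\phi'\|^2\le3/\theta^2 .
\]
\end{lemma}

\begin{proof}
The function $\phi_0(s)=\theta^{-1/2}\psi(s/\theta)$ has norm $1$ and $\mathcal E(\phi_0)=0$. Let $\chi\ge0$ be one arch of a sine wave, of width $\sqrt{\er}$ and norm $1$, so that $\|\chi'\|^2=\pi^2/\er$. Put $f_a=\chi(\cdot-a)\phi_0$. Since $\int\chi\chi'=0$,
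\[
\int\|f_a\|^2\,da=1,\qquad\int\mathcal E(f_a)\,da=\frac{\pi^2\theta^3}{\er}=\frac{4\pi^2\er}{z^2}.
\]
Hence some $\phi=f_a/\|f_a\|$ satisfies the bound on $\mathcal E$. Translate it toward the origin until its support contains $0$. By the monotonicity of $W$ on each half-line, this does not increase $\mathcal E$. Finally, $W\ge-2\theta$ and $\theta^2/\er=O(\er^{1/3})$ give $\theta^3\|\phi'\|^2\le2\theta+\pi^2\theta^3/\er\le3\theta$.
\end{proof}

We prove \eqref{claim} in two cases.

Case (i): $\theta<2\lambda$. Then $z^{-2}=\theta^3/(4\er^2)=O(\er)$. By \eqref{two}, $e^{-T(0)}\le4$. Lemma~\ref{local} and $W(0)\le0$ give $F+C_1\er\ge-z^{-2}\ln4=-O(\er)$.

Case (ii): $\theta\ge2\lambda$. For $s_0\in[0,\lambda)$ and integers $j$, put $s_j=s_0+j\lambda$ and $a_j=\phi(s_j)$. When $a_j>0$, let $r_j,l_j$ be the values of the allocation at $\xi^{-1}(s_j)$. Whenever $a_ja_{j+1}>0$,
\[
[2-T(s_j)]\,a_ja_{j+1}\le2e^{-T(s_j)/2}a_ja_{j+1}\le e^{-z(r_j-z)}a_j^2+e^{-z(l_{j+1}-z)}a_{j+1}^2 .
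\]
By \eqref{two}, the right sides add up to at most $2\sum_ja_j^2$. Together with Lemma~\ref{local}, this gives
\[
0\le\sum_j(a_{j+1}-a_j)^2+z^2\sum_j[F+W(s_j)+C_1\er]\,a_ja_{j+1}.
\]
Integrate over $s_0$. With $\phi_\lambda=\phi(\cdot+\lambda)$ and $J=\|\phi_\lambda-\phi\|^2$, the result is
\begin{equation}\label{integrated}
0\le\frac J{z^2}+(F+C_1\er)\Big(1-\frac J2\Big)+\int W\phi\phi_\lambda .
\end{equation}
We have $J\le\lambda^2\|\phi'\|^2\le3\lambda^2/\theta^2$. Hence $J\le\frac34$, $\theta J\le\frac32\lambda$, and
\[
\frac J{z^2}\le\Big(\frac{\lambda}{2\er}\Big)^2\theta^3\|\phi'\|^2\le\theta^3\|\phi'\|^2+O(\er).
\]
Since $W$ is $2$-Lipschitz and $W\ge-2\theta$,
\[
\int W\phi\phi_\lambda=\frac12\int W(\phi^2+\phi_\lambda^2)-\frac12\int W(\phi_\lambda-\phi)^2\le\int W\phi^2+\lambda+\theta J .
\]
Thus \eqref{integrated} gives $(F+C_1\er)(1-J/2)\ge-\mathcal E(\phi)-O(\er)\ge-O(\er)$. As $1-J/2\ge\frac58$, this proves \eqref{claim} and the theorem. \qed

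\section{Proof of Theorem \ref{region}}

Consider the potential $a_1(-x)_++a_2x_+$. An eigenfunction with eigenvalue $\kappa$ is a multiple of $\Ai(-a_1^{1/3}x-\kappa a_1^{-2/3})$ for $x<0$ and of $\Ai(a_2^{1/3}x-\kappa a_2^{-2/3})$ for $x>0$. Equation \eqref{airy} matches the logarithmic derivatives at $0$. Every root is thus an eigenvalue. The lowest eigenvalue is a root, because its eigenfunction does not vanish at $0$. So the lowest eigenvalue is $\kappa(a_1,a_2)$.

As $d\uparrow\infty$, $V_d$ increases to $|x|+bx$. As $d\downarrow-\infty$, $V_d-d$ increases to $|x|+(b-1)x$. Taking the positive eigenfunctions of the limits as trial functions gives
\begin{equation}\label{strict}
E(d)<\kappa_{\rm B},\qquad E(d)-d<\kappa_{\rm I}\qquad\text{for all real }d.
\end{equation}
For $d\ge0$ we have $V_d\ge V_0$, and for $d\le0$ we have $V_d-d\ge V_0$. Lemma~\ref{ground} therefore shows that all the normalized eigenfunctions satisfy $\int(\psi'^2+V_0\psi^2)\le2$. Since $V_0\ge0$ tends to infinity at both ends, any sequence of them has a subsequence converging in $L^2$, almost everywhere, and weakly in $H^1$. Weak lower semicontinuity and Fatou's lemma now give
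\[
\lim_{d\to\infty}E(d)=\kappa_{\rm B},\qquad \lim_{d\to-\infty}[E(d)-d]=\kappa_{\rm I}.
\]
In particular $\kappa_{\rm B},\kappa_{\rm I}\le2$.

The upper bounds in (i) follow from Theorem~\ref{main}(i) on letting $d\to\pm\infty$. The lower bounds follow from Theorem~\ref{main}(ii), \eqref{size} and \eqref{strict}. In both we use $\theta^2=O(\er^{4/3})$.

In (ii) we have $F(n,\gamma)=\theta[E(\sigma_1-\sigma_2)-\sigma_1+o(1)]$ and $\er=o(\theta)$, so Theorem~\ref{main}(ii) applies. The last assertion follows from \eqref{strict}. \qed

\section{Proof of Theorem \ref{plain}}

Apply Theorem~\ref{general}(i) and Lemma~\ref{pair} with $r=l=z$. For an adjacent pair, $v_{\max}\le(1-\ps)\tau(q)/\er$. From \eqref{gap} and $\tau(q)-\tau(p)\le\er(q-p)$ we get
\[
(q-p)^2\ge4\ea\tau(q),\qquad y_0=\frac{p+q}2\le\frac{q-p}{2\er},\qquad 2\tau(q)\le(1+\er)(q-p).
\]
Hence $Q\le n_0$ and $y_0Q\le(1+\er)\gamma_0$. Feasibility follows, since $(1+\er)\gamma_0+2/\er+2=(\ps+\ea)n_1$.

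If $\ps+\ea\le\frac12$, Taylor's formula gives $K(\ps+\ea,\ps)\le\ea^2/(2v(\ps))$. Therefore
\[
\ea(n_{\rm C}-n_0)\ge\Big(2\ln\frac2\delta-z^2\Big)\frac{1-\ps}{\er}.
\]
The first factor equals $-2\ln(e^{z^2/2}\Phi(-z))$. It increases with $z$ and exceeds $2.9$ at $\delta=\frac15$. The second factor is at least $(1+2\er)/(2\er(1+\er))\ge\frac34$. The product exceeds $2$. \qed

\section{Proof of Theorem \ref{fixed}}

In this proof constants may depend on the margins. The adjacent pairs in $[0,1]$ are $(p,q(p))$ for $0\le p\le p_1$. Here $q(\cdot)$ is strictly increasing and piecewise linear, $q_0=q(0)<1$, and $q(p_1)=1$ with $0<p_1<1$. For $0<p<p_1$,
\[
y=\ln\frac{1-p}{1-q}\Big/\ln\frac{q(1-p)}{p(1-q)} .
\]
As $p\downarrow0$, we have $y\to0$, $D\to K(0,q_0)$ and $D/y\to\infty$, while
\[
D\le K(p,q)=K(0,q_0)+p\ln p+O(p)<K(0,q_0).
\]
As $p\uparrow p_1$, we have $y\to1$, and both $D$ and $D/y$ tend to $K(1,p_1)$. Since $K(t,p)/t$ increases for $t>p$,
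\[
D\le D/y\le K(q,p)/q=K(1,p_1)+(1-q)\ln(1-q)+O(1-q)<K(1,p_1).
\]
So $D$ is bounded, and both infima are positive and attained. Moreover there are $\eta>0$ and a compact interval $I\subset(0,p_1)$ outside which $D\ge(1+\eta)c_{\rm B}$ and $D/y\ge(1+\eta)c_{\rm I}$.

Take $m,k$ from \eqref{cut}. Both $k/m$ and $(k-1)/m$ are within $1/m$ of $y$. For $p\in I$ and large $m$, Lemma~\ref{zs} therefore shows that each of $\Pr_p\{\ph\ge y\}$ and $\Pr_q\{\ph<y\}$ equals
\begin{equation}\label{both}
\Phi\big(-\sqrt{2mD+O(1)}\,\big),
\end{equation}
uniformly in $p\in I$ and in the design.

Suppose that $n$ and $\gamma$ satisfy the two lower bounds of the theorem. We verify \eqref{sep} with $r=l=z$. For $p\in I$ we have $2mD\ge z^2+2c\,c_{\rm B}-O(1)$, so \eqref{both} is less than $\Phi(-z)$ if $c$ is large. For the other $p\in(0,p_1)$, Chernoff's bound applied to $\{\ph\ge y\}=\{S_m\ge my\}$ bounds both probabilities by $e^{-mD}=O(e^{-(1+\eta)z^2/2})$. This is at most $\frac12\Phi(-z)$ for small $\delta$. The cases $p=0$ and $p=p_1$ follow by continuity, because there are only finitely many events $\{\ph\ge y\}$. Theorem~\ref{general}(i) gives feasibility.

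Conversely, suppose that a feasible design has $n\le z^2/(2c_{\rm B})-c$. Enlarge it so that $n$ is the integer part of this bound and $\gamma\ge n$. At a pair attaining $c_{\rm B}$ we then have $m=n$ and $2mD\le z^2-2c\,c_{\rm B}$. Since $e^{x^2/2}\Phi(-x)$ is decreasing,
\[
\Phi\big(-\sqrt{z^2-a}\,\big)\ge e^{a/2}\Phi(-z)\qquad(0\le a\le z^2).
\]
So for large $c$ and small $\delta$, both probabilities \eqref{both} exceed $2\Phi(-z)=\delta$. This contradicts Theorem~\ref{general}(ii). If instead $\gamma\le z^2/(2c_{\rm I})-c$, use a pair attaining $c_{\rm I}$. Enlarge $\gamma$ to the integer part of this bound, and enlarge $n$ beyond $\gamma/y$. Then $2mD\le z^2-2c\,c_{\rm I}$, and the same contradiction results. \qed

\section{Proof of Theorem \ref{finite}}

We simulate sampling with replacement. When $j$ distinct units have been used, repeat one of them, chosen uniformly, with probability $j/N$. Otherwise take the next unit of the sample drawn without replacement. The simulated draws are independent and uniform on the population.

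Run the Bernoulli procedure on these draws. Whenever it asks for an observation, it has seen fewer than $n$ draws and fewer than $\gamma$ successes. So fewer than $n$ distinct units and fewer than $\gamma$ distinct carriers have been used, and the next unit is available if it is needed. \qed

\section{Proof of Theorem \ref{bounded}}

Run the Bernoulli procedure for $(n,\gamma)$ on the available $Y_i$, and return $0$ if they run out before it stops. They can run out only if the observed $X_i$ sum to at least $\gamma'$ while the corresponding $Y_i$ sum to less than $\gamma$. Given the sequence $(X_i)$, the number of observations is fixed, and the $Y_i$ are independent Bernoulli variables with means $X_i$. By Chernoff's lower-tail bound, this event has probability at most
\[
\exp\Big\{-\frac{(\gamma'-\gamma)^2}{2\gamma'}\Big\}\le\eta .
\]
Outside it, the output equals that of the Bernoulli procedure on the full sequence $(Y_i)$, which fails with probability less than $\delta$. \qed

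\begin{thebibliography}{99}

\bibitem{AD} D. Alfers and H. Dinges, ``A normal approximation for beta and gamma tail probabilities,'' {\it Z. Wahrsch. Verw. Gebiete}, vol. 65, pp. 399--420, 1984.

\bibitem{Asp} T. Z. Asparouhov, {\it Sequential Fixed Width Confidence Intervals}, Ph.D. thesis, California Institute of Technology, 2000.

\bibitem{Push} J. Bartroff and A. Chakraborty, ``Shortest fixed-width confidence intervals for a bounded parameter: The Push algorithm,'' arXiv:2511.13694, 2025.

\bibitem{Bickel} P. J. Bickel, ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted,'' {\it Ann. Statist.}, vol. 9, pp. 1301--1309, 1981.

\bibitem{Chen} X. Chen, ``A theory of truncated inverse sampling,'' arXiv:0810.5551, 2008; journal version in {\it Sequential Analysis}, vol. 37, pp. 455--486. Theorem numbers refer to the arXiv version.

\bibitem{ChenM} X. Chen, ``A new framework of multistage estimation,'' arXiv:0809.1241, 2008.

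\bibitem{Chen19} X. Chen, ``Probability estimation with truncated inverse binomial sampling,'' arXiv:1908.06907, 2019.

\bibitem{Chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' {\it Ann. Math. Statist.}, vol. 23, pp. 493--507, 1952.

\bibitem{Dagum} P. Dagum, R. Karp, M. Luby and S. Ross, ``An optimal algorithm for Monte Carlo estimation,'' {\it SIAM J. Comput.}, vol. 29, pp. 1484--1496, 2000.

\bibitem{Haldane} J. B. S. Haldane, ``On a method of estimating frequencies,'' {\it Biometrika}, vol. 33, pp. 222--225, 1945.

\bibitem{Huber} M. Huber, ``An unbiased estimate for the mean of a $\{0,1\}$ random variable with relative error distribution independent of the mean,'' arXiv:1309.5413, 2013.

\bibitem{Huber22} M. Huber, ``Tight relative estimation in the mean of Bernoulli random variables,'' arXiv:2210.12861, 2022.

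\bibitem{Levit80} B. Ya. Levit, ``On the second order asymptotically minimax estimates,'' {\it Teor. Veroyatnost. i Primenen.}, vol. 25, pp. 561--576, 1980.

\bibitem{Levit85} B. Ya. Levit, ``Second-order asymptotic optimality and positive solutions of Schr\"odinger's equation,'' {\it Teor. Veroyatnost. i Primenen.}, vol. 30, 1985.

\bibitem{MH} L. Mendo and J. M. Hernando, ``Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling,'' {\it Bernoulli}, vol. 16, pp. 493--513, 2010.

\bibitem{ZM} M. Zeytinoglu and M. Mintz, ``Optimal fixed size confidence procedures for a restricted parameter space,'' {\it Ann. Statist.}, vol. 12, pp. 945--957, 1984.

\bibitem{ZS} A. M. Zubkov and A. A. Serov, ``A complete proof of universal inequalities for the distribution function of the binomial law,'' {\it Theory Probab. Appl.}, vol. 57, pp. 539--544, 2013; arXiv:1207.3838.

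\end{thebibliography}

\end{document}
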